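# The effective dimension of pointwise drift estimation, and exact adaptation without ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study estimation of the drift at a point from a continuous record of a $d$-dimensional Itô process. Near the point, the diffusion matrix may be any adapted process with values in a compact set $\mathcal A$ of positive definite matrices. Elsewhere nothing is assumed. If $n$ is the time spent near the point, the minimax rate is $n^{-s/(2s+D)}$, where $D$ is determined by a Bellman equation. It equals $1+(d-1)\Lambda/\lambda$ under eigenvalue bounds $\lambda,\Lambda$, and it exceeds $d$ unless all matrices in $\mathcal A$ are proportional. We also construct a single kernel-free estimator whose error, on each of a large family of Hölder and Sobolev classes, is asymptotically bounded by the modulus of continuity of the observed design, with constant one. When the diffusion matrix is Dini continuous at the point, this gives the exact adaptive constant for every recurrent process. The main tool is a pathwise doubling inequality for the occupation measure.

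**Keywords** Minimax drift estimation · Sharp adaptivity · Occupation measure · Stochastic volatility · Bellman equation

**Mathematics Subject Classification** 62M05 · 62G20 · 60J60

## 1 Introduction and motivation

Estimating the drift of a diffusion is commonly viewed as a regression problem whose design is supplied by the path. In dimension one, local time describes this design, and exact risk asymptotics are available [8, 15]. In higher dimension there is no local time, and the design is usually controlled through an invariant law.

Strauch [27] follows this route to study exact adaptive estimation at a point. She assumes a stationary reversible diffusion with a constant diffusion matrix, a spectral gap and a Bernstein-type inequality. Her paper raises two questions: how the geometry of the diffusion coefficient affects the speed of convergence, and which ergodic properties sharp estimation requires. We show that the geometry changes the *exponent* of the rate, and that no ergodic property is required.

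Consider a continuously observed Itô process in $\mathbb R^d$,
$$dX_t=b_t\,dt+\sigma_t\,dW_t,\qquad a_t=\sigma_t\sigma_t^\top. \tag{1.1}$$
While $X$ is in a fixed ball around the origin, we assume that $b_t=b(X_t)$ and $a_t\in\mathcal A$. The matrix $a_t$ may depend on the whole past. The target is a coordinate of $b(0)$, and the sample size $n$ is the time spent in the unit ball. Let $b$ have Hölder smoothness $s$, or Sobolev smoothness $\beta$ in $L^p$ with $s=\beta-d/p>0$. We prove three results.

1. **The minimax rate.** The minimax quadratic risk has order
$$n^{-2s/(2s+D(\mathcal A))},$$
with $D(\mathcal A)$ defined by (2.3) below. Adaptation to the smoothness replaces $n$ by $n/\log n$. The classical exponent is correct if and only if all matrices in $\mathcal A$ are proportional. For example, if $d=10$ and the eigenvalues of $a_t$ range over $[1,4]$, then $D=37$.
2. **A pathwise bound with constant one.** One estimator, which depends neither on $\mathcal A$ nor on the smoothness class, attains the adaptive modulus of continuity of the regression problem whose design is the observed path. The bound is uniform in time.
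3. **The exact constant.** If $a_t$ is Dini continuous at the origin, this modulus has an explicit asymptotic form, and no adaptive estimator improves on it. This covers null recurrent and non-Markovian processes.

Drift estimation without ergodicity has been studied by Spokoiny [26], Loukianova and Loukianov [23], Löcherbach and Loukianova [22], and Bandi and Moloche [3]. Delattre and Gaïffas [10] treat regression with martingale errors. These works give rates or limit laws, rather than exact adaptive constants. The multivariate theory of Nickl and Ray [24] concerns periodic diffusions with unit diffusion matrix. In regression, a design of mass $r^D$ near the point is known to produce the exponent $s/(2s+D)$ [14], and doubling of the design has been used as an assumption [25]. Here doubling is a theorem, and we determine the worst $D$ that an Itô process can generate.

Exact adaptive constants in white noise are due to Lepski and Spokoiny [21], Tsybakov [28], and Klemelä and Tsybakov [18]. Their estimators use the optimal recovery kernels of a given scale of classes. Ours combines Lepski's principle [20], local likelihood ratio tests [17] and scale-dependent thresholds [12, 21]. A slowly growing polynomial degree and a median over three scales make it sharp on all our classes at once.

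The role of the modulus of continuity comes from [11, 7]. The analytic antecedents of our occupation estimates are the doubling property of adjoint solutions [4, 13] and the fundamental solutions of Armstrong, Sirakov and Smart [2].

**Outline of the paper** Section 2 defines the model and $D(\mathcal A)$. Section 3 states the lower bounds, Section 4 constructs the estimator, and Section 5 identifies the exact constant. Section 6 discusses the results. Appendix A contains the occupation estimates, and Appendix B proves the theorems.

**General definitions and notation** $B(x,r)$ is an open ball, $B_r=B(0,r)$, $|f|_r=\sup_{B_r}|f|$ and $r_j=2^{-j}$. The polynomial vector fields of degree at most $k$ form the space $\mathcal P_k$. We fix a unit vector $\nu$ and write $\theta(f)=\langle\nu,f(0)\rangle$. We also fix $\chi\in C_c^\infty(B_{1/2})$ with $0\le\chi\le1$ and $\chi(0)=1$.

Positive constants $c,C$ may change from line to line. They, and all $o(1)$ terms, are uniform over the model. A variable $U$ has *exponential tails* if $P(U>u)\le Ce^{-cu}$.

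## 2 Preliminaries

**Smoothness classes.** Let $[\cdot]$ be a $[0,\infty]$-valued seminorm on $C(\mathbb R^d;\mathbb R^d)$. We assume that there are $s>0$ and an integer $m>s-1$ with the following properties.

- **(S1)** $[f(r\,\cdot)]=r^s[f]$ for $r>0$, and $[p]=0$ for $p\in\mathcal P_m$.
- **(S2)** The set $\{f:[f]+|f|_1\le1\}$ is equicontinuous on $\overline B_1$, and its members satisfy $\inf_{p\in\mathcal P_m}|f-p|_r\le Cr^s$ for $r\le1$.
- **(S3)** For each $\eta>0$, $[\chi f]\le(1+\eta)[f]+C_\eta|f|_1$.

*Remark 1* These conditions hold for the homogeneous Sobolev–Slobodeckij seminorm of $W^{\beta,p}$, maximized over components, with $s=\beta-d/p>0$ and $m=\lceil\beta\rceil-1$. Here $1\le p\le\infty$, and $\beta\notin\mathbb N$ if $p=\infty$. The case $p=\infty$ gives the Hölder classes, and $p=2$ gives, up to a constant factor, the seminorm of [27].

Indeed, (S2) follows from Sobolev embedding, the Bramble–Hilbert lemma and scaling. Leibniz' rule gives $[\chi f]\le[f]+C\|f\|_{W^{m,p}(B_1)}$. For fractional $\beta$ one also uses, with $G=\nabla^mf$,
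$$|(\chi G)(x)-(\chi G)(y)|\le|G(x)-G(y)|+|\chi(x)-\chi(y)|\big(|G1_{B_1}|(x)+|G1_{B_1}|(y)\big).$$
The interpolation inequality $\|f\|_{W^{m,p}(B_1)}\le\eta[f]+C_\eta|f|_1$ then yields (S3).

Let $\Sigma(L,K)$ consist of the Borel fields $b$ with $|b|_5\le K$ for which some $f$ satisfies
$$[f]\le L,\qquad |b(x)-f(x)|\le K|x|^{m+1}\quad(x\in B_1). \tag{2.1}$$
The remainder in (2.1) lets us centre the class at any smooth field. Fix $L>0$ and $K\ge1$, and let
$$\mathcal G=\{g:[g]\le L,\ \operatorname{supp}g\subset B_1,\ |g|_1\le1\}.$$

**The model.** Let $\mathcal A$ be a nonempty compact set of symmetric matrices with eigenvalues in $[\lambda,\Lambda]$, where $\lambda>0$. The model $\mathcal M$ consists of all laws $P$ on path space of processes (1.1), each with an associated $b\in\Sigma(L,K)$, such that
$$b_t=b(X_t)\quad\text{and}\quad a_t\in\mathcal A\qquad\text{whenever }X_t\in B_5.$$
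The radius $5$ only fixes the unit of length. Define
$$\mu_t(A)=\int_0^t1_A(X_v)\,dv,\qquad N_t=\mu_t(B_1),\qquad \tau_n=\inf\{t:N_t\ge n\}.$$
The risk of an estimator based on the path up to $\tau_n$ is
$$R_n(\tilde\theta,P)=E_P\big[|\tilde\theta-\theta(b)|^2;\ \tau_n<\infty\big].$$

For a bounded field $g$ vanishing outside $B_1$, put
$$Q_t(g)=\int_0^t\langle a_v^{-1}g(X_v),g(X_v)\rangle\,dv,\qquad S_t(g)=\int_0^t\langle a_v^{-1}g(X_v),dX_v\rangle .$$
Both are observable, because $a$ is the density of the quadratic variation of $X$. The martingale part $M_t(g)$ of $S_t(g)$ has quadratic variation $Q_t(g)$. By Girsanov's theorem, the density process
$$\exp\{M_t(g)-Q_t(g)/2\} \tag{2.2}$$
defines a law $P_g$ with drift $b+g$ and the same diffusion matrix.

**The effective dimension.** A *gauge* is a positive $C^2$ function on $\mathbb R^d\setminus\{0\}$ that is positively homogeneous of degree one. By Euler's identity, its gradient does not vanish.

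**Proposition 1** *There is a unique number $D=D(\mathcal A)$ for which some gauge $\varrho$ satisfies*
$$1+\max_{a\in\mathcal A}\frac{\varrho\,\operatorname{tr}(a\nabla^2\varrho)}{\langle a\nabla\varrho,\nabla\varrho\rangle}=D\qquad\text{on }\mathbb R^d\setminus\{0\}. \tag{2.3}$$
*We have $D\ge d$, with equality if and only if all matrices in $\mathcal A$ are proportional. For $\mathcal A=\{a:\lambda I\le a\le\Lambda I\}$, its value is*
$$D_0=1+(d-1)\Lambda/\lambda .$$

*Proof* For $d=1$, take $\varrho=|x|$. Let $d\ge2$. By the existence theorem for fundamental solutions in [2], the equation $\min_{a\in\mathcal A}\operatorname{tr}(a\nabla^2\Phi)=0$ has a viscosity solution on $\mathbb R^d\setminus\{0\}$ of one of two types:

- $\Phi(rx)=r^{-\alpha}\Phi(x)$ and $\alpha\Phi>0$, for some nonzero $\alpha>-1$;
- $\Phi(rx)=\Phi(x)-\log r$, in which case we put $\alpha=0$.

The operator is concave, so $\Phi$ is $C^2$ by the Evans–Krylov theorem [6, Ch. 6]. Differentiation shows that $\varrho=(\alpha\Phi)^{-1/\alpha}$, respectively $\varrho=e^{-\Phi}$, satisfies (2.3) with $D=2+\alpha$.

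Given two solutions of (2.3), rescale one so that $\varrho_1\le\varrho_2$ with equality somewhere. Comparing Hessians at that point gives $D_1\le D_2$, and uniqueness follows by symmetry. The gauge $|x|$ gives the value $D_0$.

For $a\in\mathcal A$, the function $\Phi(a^{1/2}\cdot)$ is subharmonic away from the origin. Its restriction $\phi$ to the unit sphere therefore satisfies $(D-d)\alpha\phi+\Delta_S\phi\ge0$, where $\alpha\phi$ is replaced by $1$ if $\alpha=0$. Integration over the sphere gives $D\ge d$. If $D=d$, then $\phi$ is constant, so $\varrho^2$ is a multiple of $\langle a^{-1}x,x\rangle$. As this holds for every $a\in\mathcal A$, the matrices are proportional. Conversely, for proportional matrices this gauge gives $D=d$. ∎

From now on $\varrho$ solves (2.3), is normalized by $\varrho(x)\ge|x|$, and has $\varrho(0)=0$.

## 3 Lower bounds for pointwise estimation

Let $a^*(x)\in\mathcal A$ be a Borel choice of maximizer in (2.3), with $a^*(0)$ arbitrary. Let $P^*$ be the law of a weak solution of
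$$dX_t=-(1+d\Lambda)\frac{X_t}{|X_t|}1\{|X_t|\ge5\}\,dt+a^*(X_t)^{1/2}dW_t,\qquad X_0=0.$$
Such a solution exists because the coefficients are bounded, measurable and uniformly elliptic [19, Sect. 2.6]. For $g\in\mathcal G$, the law $P_g^*$ belongs to $\mathcal M$ and has drift $g$ on $B_5$.

**Theorem 1** *Under every $P_g^*$, $g\in\mathcal G$, we have $E\tau_n\le Cn$ for $n\ge1$. Moreover:*

*(a) For large $n$,*
$$\inf_{\tilde\theta}\sup_{g\in\mathcal G}R_n(\tilde\theta,P^*_g)\ge c\,n^{-2s/(2s+D)}.$$

*(b) If $R_n(\tilde\theta_n,P^*)=O(n^{-2s/(2s+D)-\epsilon})$ for some $\epsilon>0$, then*
$$\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{2s/(2s+D)}\sup_{g\in\mathcal G}R_n(\tilde\theta_n,P^*_g)>0 .$$

The proof is in Appendix B.1. Since $\tau_n\ge n$, both bounds also apply to observation on the fixed interval $[0,n]$.

The coefficient $a^*$ is fixed and may be known to the statistician. The loss arises because, near the origin, $\varrho(X)$ moves like a time-changed Bessel process of dimension $D$. The path therefore spends only a fraction of order $r^D$ of its time in $B_r$.

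## 4 Construction of a sharp adaptive estimator

The benchmark is the following modulus of continuity of the observed path:
$$\psi_t=N_t^{-1/2}\vee\sup\big\{|\theta(g)|:\ g\in\mathcal G,\ Q_t(g)<2\log\big(N_t\,\theta(g)^2\big)\big\}. \tag{4.1}$$
We call a field *admissible* if it enters this supremum. Its observed information $Q_t(g)/2$ is below the logarithm of the ratio between its squared height and the parametric risk $1/N_t$. Empty suprema are zero.

**Local fits.** At time $t$, let $n$ be the power of two with $n\le N_t<2n$, and put
$$k=\big\lceil\sqrt{\log\log n}\,\big\rceil,\qquad \mu_j=\mu_t(B_{r_j}),\qquad \|g\|_j^2=Q_t(g1_{B_{r_j}}).$$
Let $\hat p_j$ maximize the local log-likelihood $S_t(p1_{B_{r_j}})-\frac12\|p\|_j^2$ over $p\in\mathcal P_k$.

**Selection.** Set
$$J=\max\{j:\mu_j\ge\log^3n\},\qquad z_l^2=2(1+1/k)\log(N_t/\mu_l),$$
$$\hat\jmath=\min\big\{j\ge0:\ \|\hat p_l-\hat p_i\|_l\le z_l\ \text{ whenever } i\ge j\text{ and } i+k\le l\le J\big\}.$$

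**The estimator.** Define
$$\hat\theta_t=\operatorname{median}\big\{\theta(\hat p_{\hat\jmath}),\ \theta(\hat p_{\hat\jmath+3k}),\ \theta(\hat p_{\hat\jmath+6k})\big\}, \tag{4.2}$$
truncated to $[-\log n,\log n]$. If $N_t<16$, or if a required quantity is undefined or not unique, put $\hat\theta_t=0$. The construction involves none of $\mathcal A$, $[\cdot]$, $s$, $L$, $K$.

**Theorem 2** *For every $\mathcal A$, every seminorm satisfying (S1)–(S3), and all $L,K$, the following hold.*

*(a) The estimator (4.2) satisfies*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal M}E_P\Big[\sup_{t:\,N_t\ge n}\frac{|\hat\theta_t-\theta(b)|^2}{\psi_t^2}\Big]\le1 .$$
*Also, $\limsup_{t\to\infty}|\hat\theta_t-\theta(b)|/\psi_t\le1$ almost surely on $\{N_\infty=\infty\}$.*

*(b) For large $n$, $\ \sup_{P\in\mathcal M}R_n(\hat\theta_{\tau_n},P)\le C(\log n/n)^{2s/(2s+D)}$.*

*(c) There are estimators, depending on $\mathcal M$, with $\sup_{P\in\mathcal M}R_n(\tilde\theta_n,P)\le Cn^{-2s/(2s+D)}$.*

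The proof is in Appendix B.2. Parts (b) and (c) match the two lower bounds of Theorem 1.

No optimal kernel is needed because a likelihood ratio test in a large polynomial space measures the information in a perturbation directly. A fit on a much finer scale than the perturbation reproduces it. An accepted fit on a much coarser scale misses only an admissible part. At most one of the three fits in (4.2) lies between these regimes, and the median protects against it.

## 5 Exact constants for recurrent processes

Now suppose that the diffusion matrix is Dini continuous at the origin:

- **(D)** $\|a_t-a_0\|\le\varpi(|X_t|)$ whenever $X_t\in B_1$, where $a_0\in\mathcal A$, the function $\varpi$ is nondecreasing, and $\int_0^1\varpi(r)\,dr/r<\infty$.

Let $\mathcal M_0\subset\mathcal M$ be the submodel satisfying (D) with given $a_0$ and $\varpi$. Define
$$\ell_t(r)=\frac{\mu_t(B_r)}{\operatorname{vol}B_r},\qquad I(g)=\int\langle a_0^{-1}g,g\rangle\,dx,\qquad\gamma=\frac d{2s+d},$$
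$$\Omega=\sup\{\theta(g):g\text{ compactly supported},\ [g]\le1,\ I(g)\le1\}.$$
The constant $\Omega$ is finite by (S2) and positive by (S3). The exact normalization is
$$\Psi(y)=\Omega\,L^{\gamma}\Big(\frac{2\gamma\log y}{y}\Big)^{s/(2s+d)}. \tag{5.1}$$

**Theorem 3** *For every $\eta>0$ and every sufficiently small dyadic $r$, the following hold.*

*(a) Under each $P\in\mathcal M_0$, almost surely on $\{N_\infty=\infty\}$, we have $|\psi_t/\Psi(\ell_t(r))-1|\le\eta$ for all large $t$. Moreover,*
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal M_0}E_P\Big[\sup_{t:\,\ell_t(r)\ge n}\frac{|\hat\theta_t-\theta(b)|^2}{\Psi(\ell_t(r))^2}\Big]\le1+\eta .$$

*(b) Let $P\in\mathcal M_0$ have drift $b\in\Sigma(0,K-1)$, with $N_\infty=\infty$ almost surely. Let $\tilde\theta_n$ be based on the path up to $T_n=\inf\{t:\ell_t(r)\ge n\}$, and suppose that*
$$E_P|\tilde\theta_n-\theta(b)|^2\le n^{-1+o(1)}. \tag{5.2}$$
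*Then there are $g_n\in\mathcal G$, with supports shrinking to the origin, such that $P_{g_n}\in\mathcal M_0$ and*
$$\liminf_{n\to\infty}\ \Psi(n)^{-2}E_{P_{g_n}}|\tilde\theta_n-\theta(b+g_n)|^2\ge1-\eta .$$

The proof is in Appendix B.3. Every $C^\infty$ drift lies in $\Sigma(0,K-1)$ for some $K$. At such a drift, (5.2) holds for any estimator that is rate adaptive over all orders of smoothness, including (4.2). Thus (5.1) is the exact adaptive risk around every recurrent process with smooth drift that satisfies (D).

Ergodicity is needed only to replace $\ell_T(r)$ by a deterministic quantity. The following condition suffices.

- **(E)** There is $\rho>0$ such that $P(|\ell_T(r)/T-\rho|>\eta)\le T^{-1+o(1)}$ for every $\eta>0$ and all sufficiently small dyadic $r$.

By Chebyshev's inequality, (E) holds for a stationary process with $\operatorname{Var}\mu_T(B_r)=O(T)$ whose marginal density is continuous and positive at the origin. A spectral gap implies this variance bound.

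**Corollary 1** *If $P\in\mathcal M_0$ satisfies (E), then*
$$\limsup_{T\to\infty}\ \Psi(\rho T)^{-2}E_P|\hat\theta_T-\theta(b)|^2\le1 .$$
*The bound is uniform over families on which (E) holds uniformly with $\rho$ in a compact subset of $(0,\infty)$. Under (E), Theorem 3(b) also holds for a deterministic horizon $T$, with normalization $\Psi(\rho T)$.*

## 6 Discussion and extensions

**Comparison of constants.** Take the $L^2$ Sobolev seminorm of order $\beta$ used in [27], a coordinate vector $\nu$, and $a_0=\sigma_0^2I$. The value of $\Omega$ is known [18], and it gives
$$\Psi(\rho T)\sim L^{\frac d{2\beta}}\,\frac{2\beta}d\Big(\frac{d^2\sigma_0^2\log T}{\beta(2\beta-d)\rho T}\Big)^{\frac{\beta-d/2}{2\beta}}\Big(\frac1{(2\pi)^d}\int\frac{|\xi|^{2\beta}\,d\xi}{(1+|\xi|^{2\beta})^2}\Big)^{1/2}.$$
In [27] the radius $L$ constrains the product of the drift and the invariant density. Replacing $L$ by $L/\rho$ gives the coordinatewise drift constant stated there. Our lower bounds allow arbitrary vector fields as perturbations, so they make no assertion about the reversible submodel.

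**Smooth diffusion coefficients.** For $\mathcal A=\{\lambda I\le a\le\Lambda I\}$, the least favourable coefficient is the Gilbarg–Serrin matrix [16],
$$a^*(x)=\Lambda I-(\Lambda-\lambda)xx^\top/|x|^2 .$$
The proof of Theorem 1(a) does not use its values on $B_{h/2}$, where $h=n^{-1/(2s+D)}$, so it can be smoothed there. The minimax exponent is therefore unchanged if only smooth diffusion coefficients are admitted. What restores the exponent $d$ is a uniform modulus such as (D).

**Scope.** The smoothness class is arbitrary but fixed, and the estimator is designed for asymptotic sharpness rather than moderate samples. Without (D), we prove the bound $\psi_t$ for every process and its worst-case optimality in rate. We do not claim that its constant is optimal for each individual volatility process.

## Appendix A: Pathwise estimates for the occupation measure

For a continuous local martingale $Y$ with $Y_0=0$, the exponential supermartingale gives
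$$P\big(Y_t>\tfrac\alpha2\langle Y\rangle_t+u/\alpha\text{ for some }t\big)\le e^{-u},\qquad\alpha>0,\ u\ge0. \tag{A.1}$$
Fix a smooth function $\omega$ that equals $0$ on $[0,\frac12]$, equals $1$ on $[1,\infty)$, and has $\omega'>0$ on $(\frac12,1)$.

**Lemma 1** *Let $\varrho'$ be a gauge for which the left side of (2.3) is at most $D'$, where $D'\ge1$. Put $V_r=\{x:\varrho'(x-x_1)<r\}$. If $0<r\le R$ and $V_{2R}\subset B_5$, then with probability at least $1-e^{-u}$,*
$$(r/R)^{D'}\mu_t(V_R)\le C\mu_t(V_r)+Cr(1+u)\qquad\text{for all }t .$$

*Proof* Put $\epsilon=r/R$. For an exponent $q\ge2$ to be chosen, define $\varphi$ and $H$ by
$$\varphi(2)=0,\qquad-\varphi'(y)=y^{1-D'}\omega(y/\epsilon)(2-y)_+^q,\qquad H(y)=(y\vee\epsilon)^{1-D'}(2-y)_+^{q-1}.$$
Let $y_t=\varrho'(X_t-x_1)/R$ and $\Gamma=\langle a_t\nabla\varrho',\nabla\varrho'\rangle$. Then $\Gamma\asymp1$ and $R\le C$. Since $\varphi$ is constant near zero, Itô's formula applies to $\varphi(y_t)$. Since $\varphi'\le0$, its drift multiplied by $R^2$ is at least
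$$\frac\Gamma2\Big(\varphi''+\frac{D'-1}y\varphi'\Big)-C|\varphi'| .$$

For $y\ge\epsilon$ the bracket equals $qH(y)$, and $|\varphi'|\le2H$. Fix $q$ so large that the displayed expression is at least $2H$ there. For $y<\epsilon$ it is at least $2H-C\epsilon^{-D'}$.

We also have $0\le\varphi\le C\epsilon^{1-D'}$ and $\Gamma\varphi'^2\le C\epsilon^{1-D'}H$. Apply (A.1) to the negative of the martingale part, with $\alpha=c\epsilon^{D'-1}$ and $c$ small. With the stated probability,
$$\int_0^tH(y_v)\,dv\le C\epsilon^{-D'}\mu_t(V_r)+CR^2\epsilon^{1-D'}(1+u)\qquad\text{for all }t.$$
Now use $H\ge1$ on $[0,1)$ and multiply by $\epsilon^{D'}$. ∎

**Lemma 2** (Doubling) *There is a variable $U$ with exponential tails such that, for all $t$ and all balls $B(x,\delta)\subset B_r\subset B_1$,*
$$\mu_t(B(x,\delta))\ge c(\delta/r)^{D_0}\mu_t(B_r)-U, \tag{A.2}$$
$$\mu_t(B_r)\ge c\,r^DN_t-U. \tag{A.3}$$

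*Proof* Apply Lemma 1 with the Euclidean gauge and $D'=D_0$. Use the radii $r_i$ and $R=2r_j$ for $0\le j\le i$, the centres $x_1\in B_1\cap d^{-1}r_i\mathbb Z^d$, and $u+(d+2)i$ in place of $u$. There are at most $C(i+1)2^{id}$ choices at level $i$. Hence the total exceptional probability is at most $Ce^{-u}$, and all additive errors are at most $C(1+u)$.

Given $B(x,\delta)\subset B_r$, choose $r_i\in(\delta/4,\delta/2]$, $r_j\in[r,2r)$, and a centre $x_1$ within $r_i$ of $x$. Then $B(x_1,r_i)\subset B(x,\delta)$ and $B_r\subset B(x_1,2r_j)$. This proves (A.2).

For (A.3), apply Lemma 1 in the same way with $\varrho$, $D$, $x_1=0$ and $R=1$. We have $\{\varrho<r\}\subset B_r$. The set $\{\varrho<1\}$ contains a fixed ball, whose mass is at least $cN_t-U$ by (A.2). ∎

The next lemma replaces the occupation times formula.

**Lemma 3** *Assume (D). Let $\eta>0$, and let $\mathcal H$ be a bounded equicontinuous family of real functions on $\mathbb R^d$ supported in $B_1$. There is a variable $U'$ with exponential tails such that*
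$$\Big|\int F(x/r')\,\mu_t(dx)-r'^d\ell_t(r)\int F\Big|\le\eta\,r'^d\ell_t(r)+U'$$
*for all $t$, all $F\in\mathcal H\cup\{1_{B_1}\}$, all sufficiently small dyadic $r$, and all dyadic $r'\le r$.*

*Proof* We may assume $\varpi(r)\ge r$. The variable $U'$ may increase from line to line. Write $\Delta_0=\frac12\operatorname{tr}(a_0\nabla^2)$.

Let $\phi\in C_c^\infty(B_R)$, where $R\ge1$ and $Rr_j\le1$. The martingale part of $\phi(X_t/r_j)$ has quadratic variation at most $C_\phi r_j^{-2}\mu_t(B_{Rr_j})$. Bound it and its negative by (A.1), with $\alpha=r_j$ and $u+j$ in place of $u$. Multiplying Itô's formula by $r_j^2$ and taking a union bound over $j$ gives
$$\Big|\int(\Delta_0\phi)(x/r_j)\,\mu_t(dx)\Big|\le C_\phi\varpi(Rr_j)\mu_t(B_{Rr_j})+U'. \tag{A.4}$$

Let $\kappa\in C_c^\infty(B_1)$ be a probability density that is positive at zero and depends only on $\langle a_0^{-1}x,x\rangle$. Put $\kappa_R=R^{-d}\kappa(\cdot/R)$ and $\bar\ell_j=\int\kappa_{r_j}\,d\mu_t$. By (A.2), for $j\ge1$,
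$$\mu_t(B_{2r_j})\le Cr_j^d\bar\ell_j+CU. \tag{A.5}$$
By Newton's theorem, $\delta_0-\kappa_R=\Delta_0G_R$ with $G_R$ integrable and supported in $B_R$. In particular, $\kappa-\kappa_{1/2}\in\Delta_0C_c^\infty(B_1)$. Thus (A.4) gives
$$|\bar\ell_{j+1}-\bar\ell_j|\le C\varpi(r_j)\bar\ell_j+r_j^{-d}U'.$$
Since $\sum_j\varpi(r_j)<\infty$, iteration yields, for $j\ge i$ and $i$ large,
$$|\bar\ell_j-\bar\ell_i|\le\eta\bar\ell_i+r_j^{-d}U'. \tag{A.6}$$

Now let $F\in C_c^\infty(B_2)$ and $R=2^A\ge2$. Then
$$F-F*\kappa_R=\Delta_0(F*G_R),\qquad\Big|F*\kappa_R-\kappa_R\int F\Big|\le C_FR^{-d-1}1_{B_{2R}}.$$
Choose first $A$ and then $j$ large. By (A.4) and (A.5),
$$\Big|\int F(x/r_j)\,\mu_t(dx)-r_j^d\bar\ell_{j-A}\int F\Big|\le\eta r_j^d\bar\ell_{j-A}+U'.$$

After adjusting $\eta$, (A.6) allows us to replace $\bar\ell_{j-A}$ by $\bar\ell_j$. The resulting inequality extends to $\mathcal H$ by a finite uniform net and (A.5). It extends to $1_{B_1}$ by approximation from above and below. This last case compares $\bar\ell_i$ with $\ell_t(r_i)$, and (A.6) completes the proof. ∎

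## Appendix B: Proofs

### B.1 Lower bounds

We use a change of measure in the spirit of [20, 5]. Let $\tau$ be a stopping time that is finite under $P$ and $P_g$, and let the event $E$ be determined by the path up to $\tau$. For $x,\eta>0$,
$$P_g(E)\le e^{(1+\eta)x/2}P(E)+e^{-\eta^2x/8}+P_g(Q_\tau(g)>x). \tag{B.1}$$
Indeed, the logarithm of (2.2) is $Y_t+Q_t(g)/2$, where $Y$ is a $P_g$-martingale with $\langle Y\rangle=Q(g)$. By (A.1) with $\alpha=\eta/2$, we have $P_g(Y_\tau>\eta x/2,\ Q_\tau(g)\le x)\le e^{-\eta^2x/8}$. On the rest of $\{Q_\tau(g)\le x\}$, the density is at most $e^{(1+\eta)x/2}$.

*Proof of Theorem 1* **(I) Recurrence.** Take a nonnegative radial $C^2$ function $V$ whose radial derivative is $1+e^{q(5-|x|)}$ for $|x|\ge1$, where $\lambda q/2=1+d\Lambda$. Under $P_g^*$, the drift of $V(X_t)$ is at most $-1+C1_{B_1}(X_t)$, and $\nabla V$ is bounded. Optional stopping gives $E\tau_n\le Cn$.

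**(II) The information in a bump.** For small $h$ and $c_0$, let $g=c_0h^s\chi(\cdot/h)\nu$. It belongs to $\mathcal G$ by (S1) and (S3). Let $r=h\max_{|x|=1}\varrho(x)$, so that $h\le r\le1/2$, and define
$$\varphi'(y)=y^{1-D}\omega(y/r)(1-\omega(y)).$$
The function $\varphi(\varrho)$ is constant on the support of $g$ and constant outside $B_1$. Its oscillation is at most $Cr^{1-D}$. Since $a^*$ attains the maximum in (2.3), the drift of $\varphi(\varrho(X_t))$ under $P_g^*$ equals
$$\tfrac12\langle a^*\nabla\varrho,\nabla\varrho\rangle\,\varrho^{1-D}\big(r^{-1}\omega'(\varrho/r)-\omega'(\varrho)\big).$$

This is at least $cr^{-D}1_{B'}-C1_{B_1}$ for some ball $B'\subset B_r$ of radius $cr$. Optional stopping gives $E\mu_{\tau_n}(B')\le C(nr^D+r)$. By (A.2), $E\mu_{\tau_n}(B_h)\le C(nh^D+1)$. Hence
$$E_{P^*_g}Q_{\tau_n}(g)\le Cc_0^2h^{2s}(nh^D+1), \tag{B.2}$$
with $C$ independent of $c_0$.

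**(III) Completion.** For (a), take $h=n^{-1/(2s+D)}$. The Kullback–Leibler divergence of $P_g^*$ from $P^*$ up to $\tau_n$ is half the left side of (B.2), hence bounded. Le Cam's two-point inequality gives the assertion.

For (b), take $h=(\log n/n)^{1/(2s+D)}$ and $E=\{|\tilde\theta_n|>\theta(g)/2\}$. Then $P^*(E)=O(n^{-\epsilon})$. Apply (B.1) with $x=\epsilon\log n$ and $\eta=1/2$. By (B.2) and Markov's inequality,
$$P_g^*(E)\le o(1)+Cc_0^2/\epsilon .$$
This is eventually below $1/2$ if $c_0$ is small. The risk under $P_g^*$ is then at least $\theta(g)^2/8$. ∎

### B.2 Upper bounds

*Proof of Theorem 2* Fix $\eta>0$ and a large power of two $n$. In Steps (I)–(V) we work on $\{U\le\log^2n\}$, and all estimates hold simultaneously for all $t$ with $n\le N_t<2n$. We write $N=N_t$ and $\psi=\psi_t$. We repeatedly use that $C^k=(\log n)^{o(1)}$ and that $2^{-ck}$ absorbs any power of $k$.

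**(I) The design.** Suppose $\mu_j\ge(\log n)^{5/2}$. By (A.2), every ball $B(x,\delta)\subset B_{r_j}$ with $\delta\ge r_j/(4k^2)$ satisfies
$$\mu_t(B(x,\delta))\ge c(\delta/r_j)^{D_0}\mu_j. \tag{B.3}$$
Applying this to $B_{r_{j+1}}$ and to a ball in the surrounding annulus gives
$$c\le\mu_{j+1}/\mu_j\le1-c. \tag{B.4}$$
Hence $J\asymp\log n$, and (B.3) and (B.4) hold for all $j\le J+6k$.

For $p\in\mathcal P_k$, Markov's polynomial inequality on the ball gives $|\nabla p|_r\le k^2r^{-1}|p|_r$. Thus $|p|\ge|p|_r/2$ on some ball of radius $r/(4k^2)$ inside $B_r$. By (B.3),
$$|p|_{r_j}\le k^C\mu_j^{-1/2}\|p\|_j\qquad(p\in\mathcal P_k). \tag{B.5}$$
For $p\in\mathcal P_m$, the factor $k^C$ can be replaced by $C$. In the other direction, $\|g\|_j\le C\mu_j^{1/2}|g|_{r_j}$ for every bounded $g$.

**(II) The noise.** Write $\hat p_j=\Pi_jb+\xi_j$, where $\Pi_j$ is the $\|\cdot\|_j$-orthogonal projection onto $\mathcal P_k$. In a fixed basis of $\mathcal P_k$, let $\mathbf M$ be the vector of martingales $M_t(p1_{B_{r_j}})$, and let $\mathbf Q$ be its quadratic variation matrix. Then $\|\xi_j\|_j^2=\mathbf M^\top\mathbf Q^{-1}\mathbf M$.

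For deterministic positive definite $\mathbf V$, the process
$$Z_t=\det(I+\mathbf V^{-1}\mathbf Q)^{-1/2}\exp\{\tfrac12\mathbf M^\top(\mathbf Q+\mathbf V)^{-1}\mathbf M\}$$
is a Gaussian mixture of exponential martingales, with $Z_0=1$ [9, 1]. Take for $\mathbf V$ the matrices of the quadratic forms $p\mapsto2^vr_j^{-d}\int_{B_{r_j}}|p|^2$. Let $\Xi$ be the supremum of $\log Z_t$ over all $t\ge0$ and all integers $0\le j,v\le\log^2n$. The maximal inequality gives
$$P(\Xi>x)\le C(\log n)^4e^{-x}. \tag{B.6}$$

By (B.5) and its analogue for Lebesgue measure, for each $j\le J+6k$ one of these matrices satisfies $k^{-C}\mathbf Q\le\mathbf V\le k^{-2}\mathbf Q$. Since $\dim\mathcal P_k\le k^C$,
$$\zeta^2:=\max_{j\le J+6k}\|\xi_j\|_j^2\le(1+k^{-2})(2\Xi+k^C). \tag{B.7}$$

Put $w_j=r_j^s\mu_j^{1/2}$. By (S2) and (2.1), there is $q_j\in\mathcal P_m$ with $|b-q_j|_{r_j}\le Cr_j^s$. Projection and (B.5) give
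$$\|\hat p_j-b\|_j\le Cw_j+\zeta,\qquad|\hat p_j-b|_{r_j}\le k^C\big(r_j^s+\zeta\mu_j^{-1/2}\big). \tag{B.8}$$

**(III) The critical scale.** Let $j_0$ be the first index with $w_{j_0}^2\le\log n$, and put
$$h=r_{j_0},\qquad z^2=2\log(N/\mu_{j_0}).$$
We have $w_0^2\ge n$, $w_J\le1$ and $c\le w_{j+1}/w_j\le2^{-s}$. With (B.4), this gives
$$j_0\asymp\log n,\qquad w_{j_0}^2\asymp z^2\asymp\log n,\qquad\mu_{j_0}\ge n^c,\qquad j_0+7k\le J. \tag{B.9}$$

*Localization claim.* There is an integer $A=A(\eta)$ with the following property for large $n$ and $l=j_0-A$. If $[f]\le L$, $|f|_1\le2K$, $q\in\mathcal P_m$ and $\|f-q\|_l^2\le3\log n$, then
$$g=(1+\eta)^{-1}\chi(\cdot/r_l)(f-q)\in\mathcal G\qquad\text{and}\qquad|g|_1\le r_l^s. \tag{B.10}$$

To prove this, choose $q'\in\mathcal P_m$ with $|f-q'|_{r_l}\le Cr_l^s$. Then $\|q-q'\|_l\le Cw_l$, so $|q-q'|_{r_l}\le Cr_l^s$ by (B.5) in degree $m$. Hence $\tilde f=r_l^{-s}(f-q)(r_l\,\cdot)$ satisfies $[\tilde f]\le L$ and $|\tilde f|_1\le C$, with $C$ independent of $A$. By (S2), it lies in a fixed equicontinuous family.

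Suppose $|\tilde f|_1>\epsilon$. Then $|\tilde f|>\epsilon/2$ on a ball in $B_1$ whose radius depends only on $\epsilon$. By (B.3),
$$\|f-q\|_l^2\ge c(\epsilon)w_l^2\ge c'(\epsilon)4^{sA}\log n,$$
which is impossible for large $A$. Thus $|\tilde f|_1\le\epsilon$. For small $\epsilon$, (S3) gives $[\chi\tilde f]\le(1+\eta)L$. Rescaling proves (B.10).

It follows that
$$\psi\asymp h^s. \tag{B.11}$$
For the upper bound, apply the claim with $q=0$ and $\eta=1$ to an admissible field, and note that $N^{-1/2}\le Ch^s$. For the lower bound, take $g=c_0h^s\chi(\cdot/h)\nu$ with $c_0$ small. By (B.9), $Q_t(g)<z^2$ and $\theta(g)^2\ge1/\mu_{j_0}$, so $g$ is admissible.

**(IV) A bound for arbitrary noise.** Suppose first that $\hat\jmath>j_0+k$. Then the test fails for $i=\hat\jmath-1$ and some $l\ge i+k$. We have $w_l\le w_i\le C2^{-sk}z_l$, so (B.8) and (B.4) give
$$z_l<Cw_l+\zeta+k^C(\mu_l/\mu_i)^{1/2}(w_i+\zeta)\le(1+2^{-ck})\zeta+2^{-ck}z_l .$$
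Since $l\ge\hat\jmath$, it follows that
$$\zeta^2\ge(2+1/k)\log(N/\mu_{\hat\jmath})\ge z^2. \tag{B.12}$$
In particular, $1/\mu_{\hat\jmath}\le\psi^2\exp\{\zeta^2/(2+1/k)\}$. Applying (B.8) to the three fits in (4.2) yields
$$|\hat\theta_t-\theta(b)|^2\le C^k(1+\zeta^2)\exp\{\zeta^2/(2+1/k)\}\,\psi^2. \tag{B.13}$$

This bound also holds if $\hat\jmath\le j_0+k$. Indeed, for a selected index $i\in[j_0-k,j_0+7k]$, (B.8) bounds the error by $C^k(1+\zeta)h^s$. For a selected index $i<j_0-k$, the pair $(i,j_0)$ passes its test. Then (B.5) gives $|\hat p_i-\hat p_{j_0}|_h\le k^Ch^s$, and the same error bound follows.

**(V) The sharp bound.** Suppose $\Xi\le\sqrt{\log n}$. Then $\zeta\le C(\log n)^{1/4}$. This rules out (B.12), so $\hat\jmath\le j_0+k$. At most one of the three selected indices lies strictly between $j_0-2k$ and $j_0+k$. We bound the error at each of the others.

If $j_0+k\le i\le j_0+7k$, then (B.8) gives
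$$|\theta(\hat p_i)-\theta(b)|\le k^C\big(2^{-sk}+C^k(\log n)^{-1/4}\big)h^s=o(\psi).$$

Now let $\hat\jmath\le i\le j_0-2k$. Take $l=j_0-A$, so that $l\ge i+k$, and take $f$ from (2.1). The fields $r_l^{-s}(f-q_l)(r_l\,\cdot)$ lie in a fixed relatively compact subset of $C(\overline B_1)$. Their distance from $\mathcal P_k$ therefore tends to zero uniformly. Also $\|b-f\|_l=o(w_l)$, and $w_l\le C_Az$. Hence $\|\hat p_l-f\|_l=o(z)$. The pair $(i,l)$ passes its test and $z_l=(1+o(1))z$, so
$$\|f-\hat p_i\|_l\le(1+o(1))z .$$

Let $q\in\mathcal P_m$ be the Taylor polynomial of $\hat p_i$ at zero. Then $\hat p_i-q$ is also the Taylor remainder of $\hat p_i-q_i$. Since $\zeta\le w_i$, (B.8) gives $|\hat p_i-q_i|_{r_i}\le k^Cr_i^s$. Applying Markov's polynomial inequality $m+1$ times, we get
$$|\hat p_i-q|_{r_l}\le k^C(r_l/r_i)^{m+1-s}r_l^s=o(r_l^s).$$
Thus $\|f-q\|_l\le(1+o(1))z$. The field $g\in\mathcal G$ in (B.10) then satisfies
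$$Q_t(g)<z^2,\qquad(1+\eta)|\theta(g)|=|\theta(\hat p_i)-\theta(b)| .$$
If $\theta(g)^2\ge1/\mu_{j_0}$, then $g$ is admissible, so $|\theta(g)|\le\psi$. Otherwise $|\theta(g)|\le Ch^s/\sqrt{\log n}\le\psi$.

At least two of the three values are therefore within $(1+\eta)\psi$ of $\theta(b)$, and so is their median. Truncation does not increase the error once $\log n\ge K$.

**(VI) Proof of (a) and (b).** By (B.7), the exponent in (B.13) is at most $(1-\frac1{3k})\Xi+k^C$. Consider the expected supremum of the normalized loss over $n\le N_t<2n$. By (B.6), the event $\{U\le\log^2n,\ \Xi>\sqrt{\log n}\}$ contributes at most
$$e^{k^C}(\log n)^Ce^{-\sqrt{\log n}/(4k)}\le e^{-(\log n)^{1/3}}.$$
The event $\{U>\log^2n\}$ contributes at most $Cn(\log n)^2e^{-c\log^2n}$, by truncation and $\psi^2\ge1/(2n)$.

Both contributions, and the probabilities of both events, are summable over powers of two. Outside these events the normalized loss is at most $(1+\eta)^2$. Summation and the Borel–Cantelli lemma prove (a).

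On $\{U\le\log^2n\}$, (A.3) and (B.9) give $\mu_{j_0}\ge ch^DN$. Hence $h^{2s+D}\le C\log n/n$. Together with (B.11) and (a), this proves (b).

**(VII) Proof of (c).** Let $h=n^{-1/(2s+D)}$ and $n'=c_1nh^D\asymp h^{-2s}$, with $c_1$ small. Stop at $\varsigma=\tau_n\wedge\inf\{t:\mu_t(B_h)\ge n'\}$. At that time, fit $\hat p\in\mathcal P_m$ on $B_h$ and truncate $\theta(\hat p)$ to $[-K,K]$.

On $\{U\le\log^2n,\ \tau_n<\infty\}$, (A.3) gives $\mu_\varsigma(B_h)=n'$, and (B.5) holds on $B_h$ in degree $m$. Write $\hat p=\Pi b+\xi$. Then $|\Pi b-b|_h\le Ch^s$, and
$$cn'|\xi|_h^2\le Q_\varsigma(\xi1_{B_h})\le C|\xi|_h\sum_p|M_\varsigma(p1_{B_h})|,$$
where $p$ runs over the monomial basis in $x/h$. Each martingale term has second moment at most $Cn'$. The risk is therefore at most $C(h^{2s}+1/n')+CP(U>\log^2n)\le Ch^{2s}$. ∎

### B.3 Exact constants

*Proof of Theorem 3* It suffices to prove the assertions with $C\eta$ in place of $\eta$. By scaling, every compactly supported $g$ with $[g]\le L$ satisfies
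$$|\theta(g)|\le\Omega L^\gamma I(g)^{s/(2s+d)}. \tag{B.14}$$
Choose a compactly supported $g_*$ with $[g_*]\le1$, $I(g_*)\le1$ and $\theta(g_*)\ge(1-\eta)\Omega$. For large $y$, put
$$g^y=L\delta^sg_*(\cdot/\delta),\qquad L^2\delta^{2s+d}=(1-\eta)\,2\gamma\,\frac{\log y}y .$$
Then $g^y\in\mathcal G$ and $\theta(g^y)\ge(1-\eta)^2\Psi(y)$. Apply Lemma 3, with a sufficiently small tolerance, to a compact family of dilates of $\langle a_0^{-1}g_*,g_*\rangle$. Together with (D), it gives, for small dyadic $r$, large $y$ and all $t$,
$$Q_t(g^y)\le(1-\eta^2)\,2\gamma\,\frac{\ell_t(r)}y\log y+C\delta^{2s}U'. \tag{B.15}$$

**(a)** Use the notation of B.2, work on $\{U\vee U'\le\log^2n\}$, and write $\ell=\ell_t(r)$. By (A.2), $\log\ell\sim\log n$. By Lemma 3, $\mu_{j_0}\asymp h^d\ell$. Hence $h^{2s+d}\ell\asymp\log n$ and $\psi\asymp h^s\asymp\Psi(\ell)$. It follows that
$$2\log(N\vartheta^2)=(1+o(1))\,2\gamma\log\ell\qquad\text{whenever }\vartheta\asymp h^s. \tag{B.16}$$
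By (B.15) and (B.16), $g^\ell$ is admissible. Therefore $\psi\ge(1-\eta)^2\Psi(\ell)$.

Conversely, choose an admissible $f$ with $|\theta(f)|\ge\psi/(1+\eta)$, and localize it by (B.10) with $q=0$. The resulting fields $r_l^{-s}g(r_l\,\cdot)$ form a bounded equicontinuous family, and $r_l^{2s+d}\ell\le C_A\log n$. Choose the tolerance in Lemma 3 small in terms of $A$ and $\eta$. Then (D), Lemma 3 and (B.16) give
$$\ell I(g)\le(1+o(1))Q_t(f)+\eta\log n\le(1+C\eta)\,2\gamma\log\ell .$$
By (B.14), $\psi\le(1+C\eta)\Psi(\ell)$.

On $\{U\vee U'>\log^2n\}$, the loss normalized by $\Psi(\ell)^2$ is at most polynomial in $n$. This event has probability at most $Ce^{-c\log^2n}$. Summation over powers of two and Theorem 2(a) prove both assertions.

**(b)** By (A.2), $T_n<\infty$ almost surely under $P$. Put $g_n=g^n$. Then $b+g_n\in\Sigma(L,K)$, so $P_{g_n}\in\mathcal M_0$. For large $n$, $g_n$ is supported in $B_r$, so $Q_{T_n}(g_n)$ is bounded. The density (2.2) stopped at $T_n$ is therefore uniformly integrable, and $T_n$ is also finite under $P_{g_n}$.

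Let $x=(1-\eta^2/2)\,2\gamma\log n$. Applying (B.15) under $P_{g_n}$ shows that $P_{g_n}(Q_{T_n}(g_n)>x)\to0$. By (5.2), the event
$$E=\{|\tilde\theta_n-\theta(b)|>\eta\,\theta(g_n)\}$$
has $P(E)\le n^{-\gamma+o(1)}$. Now (B.1), with $\eta^2/2$ in place of $\eta$, gives
$$P_{g_n}(E)\le n^{-\gamma\eta^4/4+o(1)}+o(1)\longrightarrow0 .$$
Outside $E$, the error under $P_{g_n}$ is at least $(1-\eta)\theta(g_n)\ge(1-\eta)^3\Psi(n)$. ∎

*Proof of Corollary 1* On $\{|\ell_T(r)/T-\rho|\le\eta\}$, apply Theorem 3(a). The complement contributes at most $(K+\log T)^2T^{-1+o(1)}=o(\Psi(\rho T)^2)$ to the risk. Letting $\eta\to0$ proves the upper bound.

For the lower bound, take $n=(\rho+2\eta)T$. By (E), $P(T_n<T)\le T^{-1+o(1)}$. Repeat the proof of Theorem 3(b) with
$$E=\{T_n<T\}\cup\{|\tilde\theta_T-\theta(b)|>\eta\,\theta(g_n)\},$$
which is determined by the path up to $T_n$. ∎

## References

1. Abbasi-Yadkori, Y., Pál, D., Szepesvári, C.: Improved algorithms for linear stochastic bandits. Adv. Neural Inf. Process. Syst. **24** (2011)
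2. Armstrong, S.N., Sirakov, B., Smart, C.K.: Fundamental solutions of homogeneous fully nonlinear elliptic equations. Commun. Pure Appl. Math. **64**, 737–777 (2011)
3. Bandi, F.M., Moloche, G.: On the functional estimation of multivariate diffusion processes. Econom. Theory **34**, 896–946 (2018)
4. Bauman, P.: Positive solutions of elliptic equations in nondivergence form and their adjoints. Ark. Mat. **22**, 153–173 (1984)
5. Brown, L.D., Low, M.G.: A constrained risk inequality with applications to nonparametric functional estimation. Ann. Stat. **24**, 2524–2535 (1996)
6. Caffarelli, L.A., Cabré, X.: Fully Nonlinear Elliptic Equations. American Mathematical Society (1995)
7. Cai, T.T., Low, M.G.: On adaptive estimation of linear functionals. Ann. Stat. **33**, 2311–2343 (2005)
8. Dalalyan, A.: Sharp adaptive estimation of the drift function for ergodic diffusions. Ann. Stat. **33**, 2507–2528 (2005)
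9. de la Peña, V.H., Klass, M.J., Lai, T.L.: Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. Ann. Probab. **32**, 1902–1933 (2004)
10. Delattre, S., Gaïffas, S.: Nonparametric regression with martingale increment errors. Stoch. Process. Appl. **121**, 2899–2924 (2011)
11. Donoho, D.L.: Statistical estimation and optimal recovery. Ann. Stat. **22**, 238–270 (1994)
12. Dümbgen, L., Spokoiny, V.G.: Multiscale testing of qualitative hypotheses. Ann. Stat. **29**, 124–152 (2001)
13. Fabes, E.B., Stroock, D.W.: The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations. Duke Math. J. **51**, 997–1016 (1984)
14. Gaïffas, S.: Convergence rates for pointwise curve estimation with a degenerate design. Math. Methods Stat. **14**, 1–27 (2005)
15. Galtchouk, L.I., Pergamenshchikov, S.M.: Efficient pointwise estimation based on discrete data in ergodic nonparametric diffusions. arXiv:1411.0515
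16. Gilbarg, D., Serrin, J.: On isolated singularities of solutions of second order elliptic differential equations. J. Anal. Math. **4**, 309–340 (1956)
17. Katkovnik, V., Spokoiny, V.: Spatially adaptive estimation via fitted local likelihood techniques. IEEE Trans. Signal Process. **56**, 873–886 (2008)
18. Klemelä, J., Tsybakov, A.B.: Sharp adaptive estimation of linear functionals. Ann. Stat. **29**, 1567–1600 (2001)
19. Krylov, N.V.: Controlled Diffusion Processes. Springer (1980)
20. Lepski, O.V.: On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. **35** (1990)
21. Lepski, O.V., Spokoiny, V.G.: Optimal pointwise adaptive methods in nonparametric estimation. Ann. Stat. **25**, 2512–2546 (1997)
22. Löcherbach, E., Loukianova, D.: On Nummelin splitting for continuous time Harris recurrent Markov processes and application to kernel estimation for multi-dimensional diffusions. Stoch. Process. Appl. **118**, 1301–1321 (2008)
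23. Loukianova, D., Loukianov, O.: Uniform deterministic equivalent of additive functionals and non-parametric drift estimation for one-dimensional recurrent diffusions. arXiv:0808.3069
24. Nickl, R., Ray, K.: Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. Ann. Stat. **48**, 1383–1408 (2020)
25. Schmidt-Hieber, J., Zamolodtchikov, P.: Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003
26. Spokoiny, V.G.: Adaptive drift estimation for nonparametric diffusion model. Ann. Stat. **28**, 815–836 (2000)
27. Strauch, C.: Exact adaptive pointwise drift estimation for multidimensional ergodic diffusions. Probab. Theory Relat. Fields **164**, 361–400 (2016)
28. Tsybakov, A.B.: Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. Ann. Stat. **26**, 2420–2469 (1998)
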